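\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\title{A short proof of universal approximation for a discretization-invariant operator network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Leung, and Schaeffer \cite{zls} that BelNet, an operator network whose sensors may move from one input to the next, approximates every continuous operator on a compact set of functions. The original proof combines the approximation theory of \cite{chen} with a least-squares reconstruction on an auxiliary grid. We replace the former by one application of the Stone--Weierstrass theorem, and the latter by a weighted average of nearby samples. No approximation theorem for neural networks is assumed. The argument covers every sensor configuration admitted in \cite{zls}, and shows that the rank and stability conditions imposed there can be relaxed to a covering condition. It applies without change to discontinuous activation functions and to sensors in an infinite-dimensional Banach space.
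\end{abstract}

\section{Introduction}

Operator networks approximate maps between function spaces using finitely many samples of the input function. Their universality was established by Chen and Chen \cite{chen}, whose theorem underlies the deep operator network (DON) of \cite{lu}. In that theorem all inputs are sampled at the same points, called sensors. Several later architectures allow the sensors to vary, among them the variable-input network of \cite{vidon} and the Basis Enhanced Learning network (BelNet) of \cite{belnet,zls}. In BelNet, a \textit{projection net} turns the sensor locations into a matrix, and this matrix is applied to the samples before they enter the rest of the network.

Zhang, Leung, and Schaeffer proved that BelNet is universal \cite[Theorem 3.8]{zls}. Their argument has two stages. First, the operator is approximated by a network that reads the input at fixed reference points. This uses Theorems 3 and 4 of \cite{chen} and their supporting lemmata. Second, the values at the reference points are recovered from the moving sensors. For this, a partition of unity is built on a further grid and fitted to the samples by least squares. The fit requires an invertible Gram matrix and a bound on the resulting reconstruction matrix.

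We know of no other proof of the BelNet theorem, although the first stage has been revisited. Ismailov \cite{ism-tvs,ism-don} approximates functionals by sums of exponentials, using the Stone--Weierstrass theorem. In \cite{ism-don} he deduces the theorem of Chen and Chen, for continuous activations, with the help of a partition of unity on the range of the operator, the Riesz representation theorem, and a discretization of the representing measures. Inserting this into \cite{zls} leaves the least-squares stage as it is.

In this work we keep the two-stage plan of \cite{zls} and simplify both stages. In the first, we regard the operator as one scalar function of the pair (input function, output point), and we apply the Stone--Weierstrass theorem directly to point evaluations and coordinates. The reference points and the product structure of the network then appear together, with no expansion of the range and no measures to discretize. In the second, we center the partition of unity \textit{at the moving sensors} instead of on another grid. Its coefficients are then the samples themselves, so there is nothing to fit.

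The individual devices are not new. Applying the Stone--Weierstrass theorem with a special activation, and afterwards approximating that activation in one variable, is the method of Hornik, Stinchcombe, and White \cite{hsw}; see also \cite{pinkus}. We use it in the exponential form found in \cite{ism-tvs,ism-don}. The Stone--Weierstrass theorem is also applied to functions of finitely many sensor values in \cite[Appendix A.2]{bary}. Our average is of Shepard, or Nadaraya--Watson, type \cite{shepard,nadaraya,watson}, with hat functions as in \cite{chen}. Normalized weights over moving sensors are part of the architecture in \cite{vidon}.

\subsection{Contributions}
This note contributes the following.
\begin{enumerate}
\item We prove the BelNet theorem in full, including the reconstruction property of the projection net. Beyond elementary facts about compactness, we use only the Stone--Weierstrass theorem and the fact that bounded linear functionals separate points.
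\item We show that it suffices to have a sensor near each reference point. Every configuration admitted in \cite{zls} has this property.
\item We do not use continuity of the activation. The statement in \cite{zls} allows discontinuous activations, while the proof there uses continuity.
\end{enumerate}

Section \ref{sec_prelim} describes the network and the sensor sets of \cite{zls}. Section \ref{sec_proof} contains the proof.

\section{Preliminary Results}
\label{sec_prelim}

Throughout, $Y$ is a real Banach space, the sets $K_1\subset Y$, $K_2\subset\R^d$, and $V\subset C(K_1)$ are nonempty and compact, and $G:V\to C(K_2)$ is continuous. For $\hat y=(y_1,\dots,y_N)\in K_1^N$ we write $u(\hat y)=[u(y_1),\dots,u(y_N)]^\intercal$. Vectors carry the Euclidean norm and matrices the operator norm. We put $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$, and
\[
A=\max_{u\in V}\|u\|_{C(K_1)},\qquad \rho(y,y')=\max_{u\in V}|u(y)-u(y')|.
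\]
The function $\rho$ is a pseudometric on $K_1$. It is continuous on $K_1\times K_1$, being the maximum of a jointly continuous function over the compact set $V$.

\textbf{The network.} Let $a:\R\to\R$ be an activation function, applied to vectors entrywise. A BelNet is a map $(u,\hat y,x)\mapsto H\big(\cN(\hat y)u(\hat y),x\big)$. Its construction net and nonlinear nets together form the function
\begin{equation}
H(p,x)=\sum_{k=1}^K a(W_x^k\cdot x+b_x^k)\,(c^k)^\intercal a(W^kp+b^k),\qquad p\in\R^C,\ x\in\R^d,
\label{eq_H}
\end{equation}
where $W_x^k\in\R^d$, $b_x^k\in\R$, $W^k\in\R^{I\times C}$, and $b^k,c^k\in\R^I$. Its projection net is
\begin{equation}
\cN(\hat y)=[\cN^1(\hat y),\dots,\cN^N(\hat y)]\in\R^{C\times N},\qquad \cN^j(\hat y)=W_2^j\,a(W_1^j\hat y+b_1^j),
\label{eq_N}
\end{equation}
where $W_2^j\in\R^{C\times I'}$, $b_1^j\in\R^{I'}$, and $W_1^j:Y^N\to\R^{I'}$ is bounded and linear (a matrix when $Y$ is Euclidean). Adding neurons with zero output weight makes $I=I'$, as in \cite{zls}. By pooling neurons, a matrix-valued function has the form \eqref{eq_N} as soon as each entry is a finite linear combination of functions $a(\phi(\hat y)+\theta)$ with $\phi\in(Y^N)^*$ and $\theta\in\R$.

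\textbf{The sensor sets.} Fix reference points $\hat z\in K_1^C$. We will work with the compact sets
\begin{equation}
S_N(h)=\Big\{\hat y\in K_1^N:\ \min_{j\in[N]}\rho(z_i,y_j)\le h\ \text{ for every } i\in[C]\Big\},\qquad h>0.
\label{eq_S}
\end{equation}
The theorem in \cite{zls} is stated for other sets, which we recall only in order to check that they are covered. Fix a tolerance $\epsilon_u>0$. Let $\delta,\eta>0$ be such that $\rho(y,y')<\delta$ whenever $\|y-y'\|<\eta$. Let $\hat r\in K_1^m$ be an $\eta$-net, meaning that each point of $K_1$ is at distance less than $\eta$ from some $r_l$. For a tuple $\hat y$ of any length, define the matrices
\[
T(\hat y)_{jl}=\frac{(\eta-\|y_j-r_l\|)_+}{\sum_{l'=1}^m(\eta-\|y_j-r_{l'}\|)_+},\qquad M(\hat y)=T(\hat y)^\intercal T(\hat y),
\]
and put $v(\hat y)=T(\hat z)M(\hat y)^{-1}T(\hat y)^\intercal$ when the inverse exists. The sets in \cite[Equation (5)]{zls} are
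\begin{equation}
K_y=\Big\{\hat y\in K_1^N:\ M(\hat y)\text{ is invertible and }\|v(\hat y)\|\le\frac{\epsilon_u}{2\sqrt C\,\delta}-1\Big\}.
\label{eq_Ky}
\end{equation}

\textbf{Classical tools.} The Stone--Weierstrass theorem states that, for a compact metric space $X$, a subalgebra of $C(X)$ that contains the constants and separates points is uniformly dense. By the Hahn--Banach theorem, the bounded linear functionals on a Banach space separate its points. For Euclidean $Y$, coordinates serve the same purpose.

\section{Main Results}
\label{sec_proof}

The approximation argument consists of Lemmata \ref{lem_exp}--\ref{lem_average}. Lemma \ref{lem_sets} then compares the two kinds of sensor sets.

\begin{definition}[\cite{chen}]
We write $a\in TW$, and call $a:\R\to\R$ a \textit{Tauber--Wiener function}, if every continuous function on a compact interval is a uniform limit of finite sums
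\begin{equation}
g(t)=\sum_{s=1}^I\alpha_s\,a(\lambda_st+\theta_s),\qquad \alpha,\lambda,\theta\in\R^I.
\label{eq_g}
\end{equation}
The function $a$ need not be continuous.
\end{definition}

From now on $a\in TW$. We fix sums $g_n$ of the form \eqref{eq_g} with $|g_n(t)-e^t|\le1/n$ on $[-n,n]$. Thus $g_n\to\exp$ uniformly on bounded sets, and this is all that we will use about $a$.

\begin{lemma}
\label{lem_exp}
Let $X$ be a compact metric space, and let $L\subset C(X)$ be a linear subspace that separates points. Then the span of $\{e^\ell:\ell\in L\}$ is dense in $C(X)$.
\end{lemma}

\begin{proof}
The span is an algebra because $e^\ell e^{\ell'}=e^{\ell+\ell'}$. It contains $e^0=1$ and separates points, so the Stone--Weierstrass theorem applies.
\end{proof}

The next lemma builds the network $H$, and leaves room for an error in its input.

\begin{lemma}
\label{lem_fixed}
For every $\epsilon>0$ there are $C\ge1$, $\hat z\in K_1^C$, $\epsilon_u>0$, and $H$ of the form \eqref{eq_H} such that
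\[
|G(u)(x)-H(p,x)|<\epsilon\qquad\text{whenever } u\in V,\ x\in K_2,\ \|p-u(\hat z)\|<\epsilon_u.
\]
\end{lemma}

\begin{proof}
The function $(u,x)\mapsto G(u)(x)$ is continuous on the compact space $V\times K_2$. The coordinates of $x$ and the evaluations $u(z)$, $z\in K_1$, separate the points of this space. Apply Lemma \ref{lem_exp} to their span. Only finitely many evaluations occur in the approximant, so we obtain $\hat z\in K_1^C$ and a function
\[
F(p,x)=\sum_{q=1}^Q\gamma_q\,e^{\omega_q\cdot x}\,e^{\xi_q\cdot p}
\qquad\text{with}\qquad |G(u)(x)-F(u(\hat z),x)|<\frac\epsilon3\quad\text{on }V\times K_2.
\]
Let $B=\{p\in\R^C:\|p\|\le A\sqrt C+1\}$. Since $F$ is uniformly continuous on $B\times K_2$, there is $\epsilon_u\in(0,1)$ such that, for $u\in V$ and $x\in K_2$,
\[
\|p-u(\hat z)\|<\epsilon_u\quad\Longrightarrow\quad p\in B\ \text{ and }\ |F(u(\hat z),x)-F(p,x)|<\frac\epsilon3.
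\]
The exponents in $F$ are bounded on $B\times K_2$. Hence, for $g=g_n$ with $n$ large,
\[
H(p,x)=\sum_{q=1}^Q\gamma_q\,g(\omega_q\cdot x)\,g(\xi_q\cdot p)
\qquad\text{satisfies}\qquad |F-H|<\frac\epsilon3\quad\text{on }B\times K_2.
\]
Adding the three estimates gives the inequality. Finally, expanding $g$ by \eqref{eq_g} gives
\[
H(p,x)=\sum_{q=1}^Q\sum_{s=1}^I a(\lambda_s\omega_q\cdot x+\theta_s)\,(\gamma_q\alpha_s\alpha)^\intercal a(\lambda\xi_q^\intercal p+\theta),
\]
which is \eqref{eq_H} with $k=(q,s)$.
\end{proof}

It remains to compute such a vector $p$ from the moving sensors. We estimate $u(z_i)$ by averaging the samples taken near $z_i$.

\begin{lemma}
\label{lem_average}
Let $\hat z\in K_1^C$, $N\ge1$, and $0<h<\epsilon_u/\sqrt C$. There is a projection net $\cN$ of the form \eqref{eq_N} such that
\[
\|\cN(\hat y)u(\hat y)-u(\hat z)\|<\epsilon_u\qquad\text{for all } u\in V,\ \hat y\in S_N(h).
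\]
\end{lemma}

\begin{proof}
We may assume that $S_N(h)$ is nonempty. Fix $\tau$ with $h<\tau<\epsilon_u/\sqrt C$, and set
\[
P_{ij}(\hat y)=\frac{(\tau-\rho(z_i,y_j))_+}{\sum_{l=1}^N(\tau-\rho(z_i,y_l))_+},\qquad i\in[C],\ j\in[N],\ \hat y\in S_N(h).
\]
The denominator is at least $\tau-h$, so $P_{ij}$ is continuous. For each $i$ these weights are nonnegative, sum to one, and vanish unless $\rho(z_i,y_j)<\tau$. Therefore, for $u\in V$,
\[
\Big|\sum_{j=1}^NP_{ij}(\hat y)u(y_j)-u(z_i)\Big|\le\sum_{j=1}^NP_{ij}(\hat y)\,\rho(z_i,y_j)\le\tau.
\]
Choose $\kappa>0$ with $\tau+NA\kappa<\epsilon_u/\sqrt C$. By Lemma \ref{lem_exp}, each $P_{ij}$ is within $\kappa/2$, uniformly on $S_N(h)$, of a finite linear combination of functions $e^{\phi(\hat y)}$ with $\phi\in(Y^N)^*$. Each $\phi$ is bounded on $S_N(h)$, so replacing $\exp$ by $g_n$ with $n$ large gives a function $\cN_{ij}$ within $\kappa$ of $P_{ij}$. The matrix $\cN=(\cN_{ij})$ has the form \eqref{eq_N}, and each of the $C$ entries of $\cN(\hat y)u(\hat y)-u(\hat z)$ has absolute value at most $\tau+NA\kappa<\epsilon_u/\sqrt C$.
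\end{proof}

\begin{lemma}
\label{lem_sets}
Fix $\hat z\in K_1^C$ and $\epsilon_u>0$. Every nonempty set $K_y$ of the form \eqref{eq_Ky} satisfies $K_y\subset S_N(2\delta)$ and $2\delta<\epsilon_u/\sqrt C$. Moreover, $\delta,\eta,\hat r$, and $N$ can be chosen so that $K_y$ is nonempty.
\end{lemma}

\begin{proof}
Let $\hat y\in K_y$ and $i\in[C]$, and pick $l$ with $\|z_i-r_l\|<\eta$. As $M(\hat y)$ is invertible, column $l$ of $T(\hat y)$ is nonzero, so $\|y_j-r_l\|<\eta$ for some $j$. Thus $\rho(z_i,y_j)<2\delta$, which proves the inclusion. Also $v(\hat y)T(\hat y)=T(\hat z)\ne0$, so $\|v(\hat y)\|>0$, and \eqref{eq_Ky} gives $2\delta<\epsilon_u/\sqrt C$.

For the last claim, choose $\delta$ so small that the upper bound in \eqref{eq_Ky} is at least $\sqrt C$, and choose $\eta$ by the uniform continuity of $\rho$. Let $\hat r$ list a maximal subset of $K_1$ with pairwise distances at least $\eta$. This set is finite by compactness and is an $\eta$-net by maximality. The matrix $T(\hat r)$ is the identity, so $v(\hat r)=T(\hat z)$. The $C$ rows of $T(\hat z)$ are probability vectors, whence $\|v(\hat r)\|\le\sqrt C$. Thus $\hat r\in K_y$ for $N=m$.
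\end{proof}

The case $S=K_y$ of the following statement contains \cite[Theorem 3.8]{zls}, and \eqref{eq_rec} is the property of the projection net specified in \cite[Lemma 3.7]{zls}.

\begin{theorem}[\textbf{Universal Approximation by BelNet}]
\label{thm_main}
Let $a\in TW$, let $Y,K_1,K_2,V,G$ be as in Section \ref{sec_prelim}, and let $\epsilon>0$. There are integers $C,K,I$, points $\hat z\in K_1^C$, a tolerance $\epsilon_u>0$, and parameters $W_x^k,b_x^k,W^k,b^k,c^k$ as in \eqref{eq_H} with the following property. Let $N\ge1$, and let $S\subset K_1^N$ be either
\begin{enumerate}
\item a set $S_N(h)$ with $0<h<\epsilon_u/\sqrt C$, or
\item any set $K_y$ of the form \eqref{eq_Ky}.
\end{enumerate}
Then there is a projection net $\cN$ of the form \eqref{eq_N} such that
\begin{equation}
\|\cN(\hat y)u(\hat y)-u(\hat z)\|<\epsilon_u
\label{eq_rec}
\end{equation}
and
\begin{equation}
\Big|G(u)(x)-\sum_{k=1}^K a(W_x^k\cdot x+b_x^k)\,(c^k)^\intercal a\big(W^k\cN(\hat y)u(\hat y)+b^k\big)\Big|<\epsilon
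\label{eq_main}
\end{equation}
for all $u\in V$, $x\in K_2$, and $\hat y\in S$. Nonempty sets of both kinds exist.
\end{theorem}

\begin{proof}
Take $\hat z$, $\epsilon_u$, and $H$ from Lemma \ref{lem_fixed}. For $S=S_N(h)$, Lemma \ref{lem_average} gives \eqref{eq_rec}, and \eqref{eq_main} follows from Lemma \ref{lem_fixed} with $p=\cN(\hat y)u(\hat y)$. The set $S_C(h)$ is nonempty, since it contains $\hat z$. By Lemma \ref{lem_sets}, nonempty sets of the second kind exist, and each lies in a set of the first kind.
\end{proof}

\begin{remark}
Fix $0<h<\epsilon_u/\sqrt C$, and choose $\eta$ so that $\rho(y,y')\le h$ whenever $\|y-y'\|<\eta$. Then $S_N(h)$ contains every $N$-tuple that is an $\eta$-net of $K_1$, in any order and with any amount of clustering. One projection net serves all of these tuples, and $H$ does not depend on $N$.
\end{remark}

\begin{remark}
In \cite{chen,zls} the reference points are an initial segment of a dense sequence in $K_1$. The same can be arranged here. Evaluations along a dense sequence already separate the points of $V$, and unused points may be included in $F$ with zero coefficients before $\epsilon_u$ is chosen.
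\end{remark}

\begin{remark}
The tolerance $\epsilon_u$ comes from the modulus of continuity of the exponential sum $F$, and is fixed before the activation enters. This is why $a$ may be discontinuous.
\end{remark}

\section{Conclusion}
The universality of BelNet rests on two facts: point evaluations separate continuous functions, and an average of nearby samples is close to the value sought. The first yields the construction net and the nonlinear nets, and the second yields the projection net. No auxiliary grid, least-squares fit, or earlier operator approximation theorem is needed to construct the network. As in \cite{zls}, the result is qualitative and gives no bound on the network size.

\end{document}
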